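\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathbb N}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\e}{\epsilon}
\newcommand{\kp}{\varkappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theor}{Theorem}
\newtheorem{Lemm}{Lemma}

\begin{document}

\begin{center}
{\Large On the exact threshold of cumulative coherence\\[2pt]
for the Pure Greedy Algorithm.}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We prove that the Pure Greedy Algorithm has the optimal rate
$m^{-1/p+1/2}$ on the classes $\A^p(\D)$, $1\le p<2$, whenever the
cumulative coherence of $\D$ is less than $1$. The condition known before
had $1/3$ in place of $1$. The new threshold is exact: we construct a
dictionary of cumulative coherence $1$ and a finite combination of its
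elements for which the error is at least $Cm^{-0.48}$. If the cumulative
coherence is less than $3/4$, we also obtain the optimal rate for all
$0<p<2$ and exponential convergence for finite combinations.
\end{abstract}

\paragraph*{Introduction.}
Throughout the paper $H$ is a real separable Hilbert space with inner
product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. A dictionary is a set
$\D\subset H$ of unit vectors whose linear span is dense in $H$. We consider
the $m$-term approximations of an element $f\in H$ given by the following
method, also known as Matching Pursuit.

{\sc Pure Greedy Algorithm (PGA)} {\it Start from $f_0:=f$. Given $f_m$,
take an element $g_{m+1}\in\D$ that maximizes $|\ip{f_m}{g}|$ over
$g\in\D$, and put
\begin{equation*}
f_{m+1}:=f_m-\ip{f_m}{g_{m+1}}g_{m+1},\qquad
G_{m+1}^{PGA}(f,\D):=f-f_{m+1}.
\end{equation*}}
A maximizer exists in all the cases considered below. Our results hold for
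every choice of it.

By $\A_0(\D)$ we denote the linear span of $\D$. For $0<p<2$ and $M\ge0$
let $\A^p(\D,M)$ be the closure in $H$ of the set of finite sums
$\sum c_\la g^\la$ with distinct $g^\la\in\D$ and $\sum|c_\la|^p\le M^p$.
Put
\begin{equation*}
\A^p(\D):=\bigcup_{M\ge0}\A^p(\D,M),\qquad
|f|_p:=\inf\{M:\ f\in\A^p(\D,M)\}.
\end{equation*}
Even for an orthonormal basis, no $m$-term method can have a better order
than $m^{-1/p+1/2}$ on $\A^p(\D,1)$. This order is called optimal.

For general dictionaries PGA is far from optimal. After the work of
R.A.~DeVore, V.N.~Temlyakov, A.V.~Sil'nichenko and E.D.~Livshitz
\cite{DT}, \cite{LT}, \cite{S}, \cite{L2}, it was shown by J.M.~Klusowski
and J.W.~Siegel \cite{KS} that its worst exponent on $\A^1(\D)$ is
$0.182\ldots$ rather than $1/2$. Better rates are available under
restrictions on the {\it cumulative coherence}, a notion due to
J.~Tropp~\cite{Tr}:
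\begin{equation*}
\mu_1(\D):=\sup_{g\in\D}\ \sum_{\tilde g\in\D\setminus\{g\}}
|\ip{\tilde g}{g}|.
\end{equation*}
The next statement follows from the results of Tropp \cite{Tr} and of
R.~Gribonval and P.~Vandergheynst \cite{GV}.

\smallskip
\noindent{\bf Theorem A.} {\it If $\mu_1(\D)<1/2$, then $\|f_m\|$ decays
exponentially for every $f\in\A_0(\D)$.}
\smallskip

Our starting point is the following result of Livshitz \cite{L}. We know of
no later work that relaxes its condition on $\mu_1(\D)$.

\smallskip
\noindent{\bf Theorem B.} {\it If $\mu_1(\D)<1/3$, $1\le p<2$ and
$f\in\A^p(\D)$, then
\begin{equation*}
\|f_m\|\le C(p,\mu_1(\D))\,|f|_p\,m^{-1/p+1/2},\quad m\ge1.
\end{equation*}
For $p=1$ the constant can be taken equal to $1$.}
\smallskip

It is also stated in \cite{L} that the rate $m^{-1/2}$ fails for some
dictionary with a finite, unspecified value of $\mu_1(\D)$. Thus the
critical value of the cumulative coherence was only known to lie in
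$[1/3,\infty)$. We show that it equals $1$. Here is the upper estimate.

\begin{Theor}\label{ThMain}
Let $\mu_1(\D)<1$, $1\le p<2$ and $f\in\A^p(\D)$. Then for all $m\ge1$
\begin{equation*}
\|f-G_m^{PGA}(f,\D)\|\le\frac{7}{1-\mu_1(\D)}\,|f|_p\,m^{-1/p+1/2}.
\end{equation*}
\end{Theor}

The optimal rate persists for $p<1$, where it is faster than $m^{-1/2}$.

\begin{Theor}\label{ThSmallP}
Let $0<p<1$ and
\begin{equation}\label{condp}
\mu_1(\D)<\frac{3-p}{4-2p}.
\end{equation}
Then there is $C=C(p,\mu_1(\D))$ such that for all $f\in\A^p(\D)$ and
$m\ge1$
\begin{equation*}
\|f-G_m^{PGA}(f,\D)\|\le C\,|f|_p\,m^{-1/p+1/2}.
\end{equation*}
\end{Theor}

The right-hand side of (\ref{condp}) increases from $3/4$ to $1$ as $p$
goes from $0$ to $1$. So for $\mu_1(\D)\le3/4$ PGA is optimal on all the
classes $\A^p(\D)$, $0<p<2$. The same method improves Theorem~A.

\begin{Theor}\label{ThExp}
Let $\mu_1(\D)<3/4$ and let $f$ be a linear combination of $K\ge1$ elements
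of $\D$. Then for all $m\ge0$
\begin{equation*}
\|f-G_m^{PGA}(f,\D)\|\le
\|f\|\exp\left(-\frac{3-4\mu_1(\D)}{8K}\,m\right).
\end{equation*}
\end{Theor}

At the value $\mu_1(\D)=1$ the optimal rate is lost by a power of $m$.

\begin{Theor}\label{ThLow}
There are a Hilbert space $H$, a dictionary $\D\subset H$ with
$\mu_1(\D)=1$, an element $f\in\A_0(\D)$ and a number $C>0$ such that for
all $m\ge1$
\begin{equation*}
\|f-G_m^{PGA}(f,\D)\|\ge C\,m^{-1/2+1/50}.
\end{equation*}
\end{Theor}

Since $\A_0(\D)\subset\A^p(\D)$, the condition $\mu_1(\D)<1$ in
Theorem~\ref{ThMain} cannot be replaced by $\mu_1(\D)\le1$ for any
$1\le p<50/49$. We do not claim that it is exact for each larger $p$
taken separately, nor that the conditions of Theorems~\ref{ThSmallP}
and~\ref{ThExp} are exact.

The proof in \cite{L} controls the coefficients of $f_m$. We control the
inner products $\ip{f_m}{g}$ instead. In these terms PGA is the
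Gauss--Southwell relaxation for the Gram matrix. It is known that for a
diagonally dominant matrix such a relaxation decreases the $\ell_1$-norm of
the residual, and also suitable weighted $\ell_1$-norms; see A.~Frommer and
D.B.~Szyld \cite{FS} and the push method of R.~Andersen, F.~Chung and
K.~Lang \cite{ACL}. For Theorem~\ref{ThMain} we use a truncated form of
this fact. For Theorems~\ref{ThSmallP} and~\ref{ThExp} we use weights that
change as the algorithm runs. They allow us to count the selected elements
outside the essential support of $f$, whereas the argument behind Theorem~A
excludes such elements altogether. Theorem~\ref{ThLow} rests on the maximum
principle for a graph Laplacian.

\paragraph*{Properties of dictionaries with cumulative coherence less than one.}
We write $\mu:=\mu_1(\D)$. If $\mu<1$, then the distances between elements
of $\D$ are bounded away from zero, so $\D=\{g^\la\}$ is at most countable.
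Put $a_{\la\nu}:=|\ip{g^\la}{g^\nu}|$ for $\la\ne\nu$ and $a_{\la\la}:=0$.
Then $a_{\la\nu}=a_{\nu\la}$ and $\sum_\nu a_{\la\nu}\le\mu$.

The first lemma is standard (compare \cite[Lemma 1]{L}).

\begin{Lemm}\label{LmRiesz}
Let $\mu<1$. Every $\varphi\in H$ has a unique expansion
$\varphi=\sum\xi_\la g^\la$ with $\xi\in\ell_2$, and
\begin{equation*}
(1-\mu)\|\xi\|_2^2\le\|\varphi\|^2\le2\|\xi\|_2^2.
\end{equation*}
If $1\le s\le\infty$ and $\xi\in\ell_s$, then
\begin{equation*}
(1-\mu)\|\xi\|_s\le\big\|(\ip{\varphi}{g^\la})_\la\big\|_s\le2\|\xi\|_s.
\end{equation*}
If $\varphi\in\A^p(\D)$, $0<p<2$, then $\sum|\xi_\la|^p\le|\varphi|_p^p$.
\end{Lemm}

\begin{proof}
The Gram matrix of $\D$ is $I+E$, where the absolute row and column sums of
$E$ are at most $\mu$. By Schur's test the norm of $E$ on each $\ell_s$ is
at most $\mu$. This gives both pairs of inequalities. The map
$\xi\mapsto\sum\xi_\la g^\la$ has closed range containing $\D$, so it is an
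isomorphism of $\ell_2$ onto $H$. In particular, the coefficients depend
continuously on $\varphi$, and the last claim follows from Fatou's lemma.
\end{proof}

We call the passage from $f_m$ to $f_{m+1}$ the step $m$, and we write
$g_{m+1}=g^{\la_m}$. Let
\begin{equation*}
f=\sum_\la c_\la g^\la,\qquad f_m=\sum_\la c_\la(m)g^\la,\qquad
r_\la(m):=\ip{f_m}{g^\la},\qquad q_m:=\max_\la|r_\la(m)|.
\end{equation*}
The step $m$ subtracts $r_{\la_m}(m)=\pm q_m$ from the coefficient with
index $\la_m$ and leaves the other coefficients unchanged. Hence
\begin{equation}\label{push}
r_{\la_m}(m+1)=0,\qquad
|r_\la(m+1)|\le|r_\la(m)|+a_{\la_m\la}\,q_m,
\end{equation}
\begin{equation}\label{energy}
\|f_{m+1}\|^2=\|f_m\|^2-q_m^2.
\end{equation}
By (\ref{energy}) we have $q_m\to0$, so the number
\begin{equation*}
T(t):=\min\{m\ge0:\ q_m\le t\}
\end{equation*}
is finite for every $t>0$. If $q_m=0$, then $f_m=0$ and all further steps
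are trivial.

The next two lemmas are needed only for Theorems~\ref{ThSmallP}
and~\ref{ThExp}. Let $\mu<1$. For a finite set of indices $\La$ put
$A_\La:=(a_{\la\eta})_{\la,\eta\in\La}$. The matrix
$R:=(I-A_\La)^{-1}=\sum_{n\ge0}A_\La^n$ is symmetric and has nonnegative
entries. Define
\begin{equation*}
\pi_{\la\nu}:=\sum_{\eta\in\La}R_{\la\eta}a_{\eta\nu}\quad
(\la\in\La,\ \nu\notin\La),\qquad
h^\La_\la:=\begin{cases}\sum_{\nu\notin\La}\pi_{\la\nu},&\la\in\La,\\
1,&\la\notin\La.\end{cases}
\end{equation*}
Thus $h_\la^\La$ is the probability that the killed random walk with
transition probabilities $a_{\la\eta}$, started at $\la$, reaches the
complement of $\La$. By the definition of $R$,
\begin{equation}\label{harm}
h^\La_\la=\sum_\eta a_{\la\eta}h^\La_\eta,\quad\la\in\La.
\end{equation}

\begin{Lemm}\label{LmWeights}
Let $\mu<1$ and let $\La$ be finite.

{\rm(a)} For all $\la$ we have $0\le h^\La_\la\le1$ and
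$\sum_\eta a_{\la\eta}h^\La_\eta\le h^\La_\la$.

{\rm(b)} Let $\nu\notin\La$, $\La':=\La\cup\{\nu\}$,
$z:=1-h_\nu^{\La'}$ and $\Pi:=\sum_{\la\in\La}\pi_{\la\nu}$. Then
\begin{equation*}
h_\la^{\La'}=h_\la^\La-z\pi_{\la\nu}\quad(\la\in\La),\qquad
(1-\mu)(1+\Pi)\le z\le1.
\end{equation*}

{\rm(c)} If $\varphi$ belongs to the span of $\{g^\la\}_{\la\in\La}$ and
$\nu\notin\La$, then
\begin{equation*}
|\ip{\varphi}{g^\nu}|\le\sum_{\la\in\La}\pi_{\la\nu}|\ip{\varphi}{g^\la}|.
\end{equation*}
\end{Lemm}

\begin{proof}
(a) Clearly $h^\La\ge0$. The function $y:=1-h^\La$ vanishes outside $\La$,
and by (\ref{harm})
\begin{equation}\label{defect}
y_\la-\sum_{\eta\in\La}a_{\la\eta}y_\eta=1-\sum_\eta a_{\la\eta}\ge1-\mu,
\quad\la\in\La.
\end{equation}
Applying $R$, we get $y\ge0$. The last inequality of (a) is (\ref{harm})
for $\la\in\La$. For $\la\notin\La$ its left-hand side is at most $\mu<1$.

(b) The function $\Delta:=h^\La-h^{\La'}$ equals $z$ at $\nu$ and vanishes
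outside $\La'$. By (\ref{harm}),
$\Delta_\la-\sum_{\eta\in\La}a_{\la\eta}\Delta_\eta=za_{\la\nu}$ for
$\la\in\La$. Hence $\Delta_\la=z\pi_{\la\nu}$ on $\La$.

Now use (\ref{defect}) for the set $\La'$ and $y=1-h^{\La'}\ge0$. The
inequalities with $\la\in\La$ give $(I-A_\La)y\ge1-\mu$ on $\La$, so
$y_\eta\ge(1-\mu)\sum_{\la\in\La}R_{\eta\la}$ for $\eta\in\La$. The
inequality with $\la=\nu$ and the symmetry of $R$ then give
\begin{equation*}
z=y_\nu\ge1-\mu+\sum_{\eta\in\La}a_{\nu\eta}y_\eta\ge(1-\mu)(1+\Pi).
\end{equation*}

(c) This is a form of the estimate behind the exact recovery condition of
\cite{Tr}. Let $\varphi=\sum_{\la\in\La}\xi_\la g^\la$. For $\la\in\La$ we
have $|\xi_\la|-\sum_{\eta\in\La}a_{\la\eta}|\xi_\eta|\le
|\ip{\varphi}{g^\la}|$. Therefore
$|\xi_\eta|\le\sum_{\la\in\La}R_{\eta\la}|\ip{\varphi}{g^\la}|$. It remains
to substitute this in
$|\ip{\varphi}{g^\nu}|\le\sum_{\eta\in\La}a_{\nu\eta}|\xi_\eta|$.
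\end{proof}

Suppose that $\sum|c_\la|<\infty$. Then $r(m)\in\ell_1$, and we put
\begin{equation*}
V(\La):=\sum_{\la\in\La}h^\La_\la,\qquad
W_m(\La):=\sum_\la h_\la^\La|r_\la(m)|.
\end{equation*}
Both quantities are nonnegative. From (\ref{push}) and
Lemma~\ref{LmWeights}(a) we obtain
\begin{equation}\label{Wtime}
W_{m+1}(\La)\le W_m(\La).
\end{equation}
In the notation of Lemma~\ref{LmWeights}(b),
\begin{equation}\label{Vadd}
V(\La')=V(\La)+1-z(1+\Pi),
\end{equation}
\begin{equation}\label{Wadd}
W_m(\La')=W_m(\La)-z\Big(|r_\nu(m)|+\sum_{\la\in\La}\pi_{\la\nu}|r_\la(m)|\Big).
\end{equation}
In particular, adding an index to $\La$ increases $V$ by at most $1$ and
does not increase $W_m$. More is true if the index is selected by PGA.

\begin{Lemm}\label{LmFalse}
Let $\mu<1$, $\sum|c_\la|<\infty$, $0\le\e<1/2$ and
$\omega\le4(1-\e)^2(1-\mu)$. Suppose that $q_m>0$, that a finite set $\La$
contains $\la_0,\ldots,\la_{m-1}$ but not $\la_m$, and that
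$|c_\la|\le\e(1-\mu)q_m$ for all $\la\notin\La$. Then
\begin{equation*}
V(\La\cup\{\la_m\})\le V(\La)+1-\omega,\qquad
W_m(\La\cup\{\la_m\})\le W_m(\La)-\omega q_m.
\end{equation*}
\end{Lemm}

\begin{proof}
Take $\nu=\la_m$ in Lemma~\ref{LmWeights} and put
$U:=\sum_{\la\in\La}\pi_{\la\nu}|r_\la(m)|$. Write $f_m=\varphi+\psi$,
where $\psi=\sum_{\la\notin\La}c_\la g^\la$. Then $\varphi$ lies in the
span of $\{g^\la\}_{\la\in\La}$. By Lemma~\ref{LmRiesz},
$|\ip{\psi}{g}|\le2\e(1-\mu)q_m$ for all $g\in\D$. Parts (c) and (b) of
Lemma~\ref{LmWeights} yield
\begin{equation*}
q_m=|\ip{f_m}{g^\nu}|\le U+2\e(1-\mu)(1+\Pi)q_m\le U+2\e q_m.
\end{equation*}
Since $U\le\Pi q_m$, it follows that
\begin{equation*}
(1+\Pi)q_m\ge q_m+U\ge2(1-\e)q_m.
\end{equation*}
Hence $z\ge2(1-\e)(1-\mu)$ by Lemma~\ref{LmWeights}(b). Substituting these
bounds in (\ref{Vadd}) and (\ref{Wadd}), we get the claim.
\end{proof}

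\paragraph{Proof of Theorem~\ref{ThMain}.}
We may assume that $f\ne0$. Fix $m\ge1$ and put
\begin{equation*}
s:=|f|_p\,m^{-1/p},\qquad t:=\frac{4s}{1-\mu},\qquad T:=T(t),\qquad
\Phi_k:=\sum_\la\big(|r_\la(k)|-2s\big)_+ .
\end{equation*}
Since $p\ge1$, Lemma~\ref{LmRiesz} gives
\begin{equation*}
\Phi_0\le(2s)^{1-p}\|r(0)\|_p^p\le(2s)^{1-p}(2|f|_p)^p=2sm.
\end{equation*}
Let $k<T$. Then $(1-\mu)q_k>4s$. By (\ref{push}), at the step $k$ the term
of $\Phi_k$ with index $\la_k$ drops from $q_k-2s$ to $0$, and the other
terms grow in total by at most $\mu q_k$. So
\begin{equation*}
\Phi_{k+1}\le\Phi_k-(1-\mu)q_k+2s\le\Phi_k-\frac{1-\mu}{2}\,q_k.
\end{equation*}
Summing over $k<T$, we obtain
\begin{equation}\label{sumq}
\sum_{k<T}q_k\le\frac{2\Phi_0}{1-\mu}\le tm.
\end{equation}
Each term of this sum exceeds $t$, and therefore $T\le m$.

To estimate $\|f_T\|$ we split $f$ as in \cite{BCDD}. Let
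$v:=\sum_{|c_\la|\le s}c_\la g^\la$. By Lemma~\ref{LmRiesz},
\begin{equation*}
\|v\|^2\le2s^{2-p}|f|_p^p=2s^2m,\qquad
\sum_{|c_\la|>s}|c_\la|\le s^{1-p}|f|_p^p=sm.
\end{equation*}
Together with (\ref{sumq}), this shows that $f_T-v$ is a finite combination
of elements of $\D$ whose coefficients have $\ell_1$-norm at most $(s+t)m$.
Since $q_T\le t$,
\begin{equation*}
\|f_T\|^2=\ip{f_T}{v}+\ip{f_T}{f_T-v}\le
\tfrac12\|f_T\|^2+s^2m+t(s+t)m.
\end{equation*}
As $s\le t/4$, we get $\|f_T\|^2\le\frac{21}{8}t^2m$. Consequently
\begin{equation*}
\|f_m\|\le\|f_T\|\le\tfrac74\,t\,m^{1/2}
=\frac{7}{1-\mu}\,|f|_p\,m^{-1/p+1/2}.\qquad\square
\end{equation*}

\paragraph{Proof of Theorem~\ref{ThSmallP}.}
By homogeneity we may assume that $|f|_p=1$. In this proof $C$ stands for
constants depending only on $p$ and $\mu$. Condition (\ref{condp}) means
that $4(1-\mu)>\frac{2-2p}{2-p}$. So we can fix $0<\e<1/2$ and $\omega$
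with
\begin{equation*}
\frac{2-2p}{2-p}<\omega<\min\{1,\ 4(1-\e)^2(1-\mu)\}.
\end{equation*}
Then $\gamma:=\omega/(2-\omega)>1-p$. For $t>0$ let
$B(t):=\{\la:\ |c_\la|>\e(1-\mu)t\}$. Since $\sum|c_\la|^p\le1$,
\begin{equation}\label{tails}
\sharp B(t)\le Ct^{-p},\qquad
\sum_{\la\notin B(t)}|c_\la|\le t^{1-p},\qquad
\sum_{\la\notin B(t)}|c_\la|^2\le t^{2-p}.
\end{equation}
We consider only the steps with $q_m>0$. Define the finite sets
\begin{equation*}
\La_m:=\{\la_k:\ k<m\}\cup B\big(\min_{k\le m}q_k\big),\qquad
\La(t):=\{\la_k:\ k<T(t)\}\cup B(t).
\end{equation*}
Call the step $m$ {\it false} if $\la_m\notin\La_m$.
Lemma~\ref{LmFalse} applies to every false step with $\La=\La_m$. Let
$n(t)$ be the number of false steps $m<T(t)$. The function $n$ is
nonincreasing and vanishes for $t\ge q_0$. Our main task is to prove that
$n(t)\le Ct^{-p}$.

Fix $t>0$ and write $T=T(t)$. We build $\La(t)$ one index at a time along
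the chain
\begin{equation*}
\emptyset\subset\La_0\subset\La_0\cup\{\la_0\}\subset\La_1\subset\cdots
\subset\La_{T-1}\cup\{\la_{T-1}\}\subset\La(t).
\end{equation*}
Exactly $n(t)$ indices are added as $\la_m$ at false steps, and all the
others belong to $B(t)$. By Lemma~\ref{LmFalse}, (\ref{Vadd}) and
(\ref{tails}),
\begin{equation}\label{Vbound}
\sharp\La(t)\le n(t)+Ct^{-p},\qquad
V(\La(t))\le(1-\omega)n(t)+Ct^{-p}.
\end{equation}

Next we estimate $W_T(\La)$ for $\La=\La(t)$. Write $f_T=\varphi+\psi$ with
$\psi=\sum_{\la\notin\La}c_\la g^\la$. Apply Lemma~\ref{LmWeights}(c) to
$\varphi$ and sum over $\nu\notin\La$. Using $q_T\le t$,
Lemma~\ref{LmRiesz} and (\ref{tails}), we get
\begin{multline*}
\sum_{\nu\notin\La}|r_\nu(T)|\le\sum_{\nu\notin\La}|\ip{\psi}{g^\nu}|
+\sum_{\la\in\La}h_\la^\La\big(|r_\la(T)|+|\ip{\psi}{g^\la}|\big)\le\\
\le tV(\La)+\sum_\la|\ip{\psi}{g^\la}|\le tV(\La)+2t^{1-p}.
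\end{multline*}
The indices from $\La$ contribute at most $tV(\La)$ to $W_T(\La)$. So by
(\ref{Vbound})
\begin{equation}\label{Wbound}
W_T(\La(t))\le2(1-\omega)\,t\,n(t)+Ct^{1-p}.
\end{equation}

For $m\ge T$ we have $\La(t)\subset\La_m$ and
$\La_m\cup\{\la_m\}\subset\La_{m+1}$. By (\ref{Wtime}), (\ref{Wadd}) and
Lemma~\ref{LmFalse}, the nonnegative numbers $W_m(\La_m)$, $m\ge T$, do not
exceed $W_T(\La(t))$, do not increase, and lose at least $\omega q_m$ at
each false step. For $0<s<t$ the difference $n(s)-n(t)$ counts the false
steps with $T\le m<T(s)$, and each of them has $q_m>s$. Therefore
\begin{equation*}
\int_0^t\big(n(s)-n(t)\big)\,ds\le
\sum_{m\ge T,\ m\ \text{false}}q_m\le\frac{W_T(\La(t))}{\omega}.
\end{equation*}
Put $F(t):=\int_0^tn(s)\,ds$. The last inequality and (\ref{Wbound}) show
that $F$ is finite and
\begin{equation*}
\gamma F(t)\le t\,n(t)+Ct^{1-p},\quad t>0.
\end{equation*}
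The function $F$ is bounded and locally absolutely continuous, and $F'=n$
almost everywhere. Hence $(t^{-\gamma}F(t))'\ge-Ct^{-\gamma-p}$ almost
everywhere. Since $\gamma+p>1$, integration from $t$ to $\infty$ gives
$t^{-\gamma}F(t)\le Ct^{1-\gamma-p}$. As $n$ is nonincreasing,
\begin{equation*}
n(t)\le F(t)/t\le Ct^{-p}.
\end{equation*}

Now (\ref{Vbound}) gives $\sharp\La(t)\le Ct^{-p}$. By
Lemma~\ref{LmRiesz} all the coefficients of $f_{T(t)}$ are at most
$t/(1-\mu)$ in absolute value. Outside $\La(t)$ they coincide with $c_\la$.
Using Lemma~\ref{LmRiesz} again and (\ref{tails}), we obtain
\begin{equation}\label{fT}
\|f_{T(t)}\|^2\le2\left(\frac{t^2\,\sharp\La(t)}{(1-\mu)^2}+t^{2-p}\right)
\le Ct^{2-p}.
\end{equation}
For $T(2t)\le k<T(t)$ we have $q_k>t$. So by (\ref{energy}) and (\ref{fT})
\begin{equation*}
T(t)-T(2t)\le t^{-2}\|f_{T(2t)}\|^2\le Ct^{-p}.
\end{equation*}
Sum these inequalities with $2^jt$, $j\ge0$, in place of $t$. Since
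$T(2^jt)=0$ for large $j$, we get $T(t)\le C_0t^{-p}$ with
$C_0=C_0(p,\mu)$. Given $m\ge1$, take $t=(C_0/m)^{1/p}$. Then $T(t)\le m$,
and (\ref{fT}) yields $\|f_m\|^2\le Cm^{1-2/p}$. $\square$

\paragraph{Proof of Theorem~\ref{ThExp}.}
Again we consider only the steps with $q_m>0$. Let
$\La_0:=\{\la:\ c_\la\ne0\}$ and $\La_{m+1}:=\La_m\cup\{\la_m\}$. Apply
Lemma~\ref{LmFalse} with $\e=0$ and $\omega=4(1-\mu)$. It shows that
\begin{equation*}
V(\La_{m+1})\le V(\La_m)-(3-4\mu)\quad\text{whenever }\la_m\notin\La_m.
\end{equation*}
Since $V(\La_0)\le K$ and $V\ge0$, this happens at most $K/(3-4\mu)$ times.
Hence
\begin{equation*}
\sharp\La_m\le K+\frac{K}{3-4\mu}=\frac{4(1-\mu)K}{3-4\mu}.
\end{equation*}
The coefficients of $f_m$ vanish outside $\La_m$. By the Cauchy--Schwarz
inequality and Lemma~\ref{LmRiesz},
\begin{equation*}
\|f_m\|^2=\sum_{\la\in\La_m}c_\la(m)r_\la(m)\le
q_m\left(\frac{\sharp\La_m}{1-\mu}\right)^{1/2}\|f_m\|\le
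q_m\left(\frac{4K}{3-4\mu}\right)^{1/2}\|f_m\|.
\end{equation*}
Now (\ref{energy}) gives
$\|f_{m+1}\|^2\le\big(1-\frac{3-4\mu}{4K}\big)\|f_m\|^2$, and the theorem
follows. $\square$

\paragraph*{A dictionary with cumulative coherence one.}
We use a weighted graph made of levels. The levels grow slowly, and the
connections between them weaken quickly. On this graph PGA replaces a
coefficient by an average of its neighbours. We shall see that each new
level is lifted almost to the height of the previous ones, while that
height falls very slowly.

Let $\delta:=10^{-3}$, $b:=6/5$, $\kp_{-1}:=0$ and $\kp_k:=\delta^{k+2}$
for $k\ge0$. Define
\begin{equation*}
N_0=S_0:=5,\qquad N_{k+1}:=\lfloor S_k/5\rfloor,\qquad
S_{k+1}:=S_k+N_{k+1}.
\end{equation*}
We have $N_{k+1}\ge(S_k-4)/5$, so $S_k-4\ge b^k$ by induction. Therefore
\begin{equation}\label{sizes}
b^k/6\le N_k\le S_k\le5b^k.
\end{equation}
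Put $P_0:=0$ and $P_k:=\sum_{j<k}S_j/\kp_j$. Each term of this sum is at
least $1/\delta$ times the preceding one. Hence for $k\ge1$
\begin{equation}\label{Pk}
P_{k-1}\le\delta P_k,\qquad
S_{k-1}/\kp_{k-1}\le P_k\le2S_{k-1}/\kp_{k-1}.
\end{equation}

Split $\N$ into sets $J_0,J_1,\ldots$ with $\sharp J_k=N_k$. Let
\begin{equation*}
w_{ij}=w_{ji}:=\frac{\kp_k}{N_kN_{k+1}}\quad\text{for }i\in J_k,\
j\in J_{k+1},
\end{equation*}
and $w_{ij}:=0$ for all other pairs. For $i\in J_k$ we have
\begin{equation*}
d_i:=\sum_jw_{ij}=\frac{\kp_{k-1}+\kp_k}{N_k}\le2\delta^2.
\end{equation*}
For a sequence $x=(x_i)$ put $(Lx)_i:=\sum_jw_{ij}(x_i-x_j)$, and let $X_k$
be the mean of $x_i$ over $J_k$. Then
\begin{equation}\label{Lap}
N_k(Lx)_i=\kp_{k-1}(x_i-X_{k-1})+\kp_k(x_i-X_{k+1}),\quad i\in J_k,
\end{equation}
where the first term is absent for $k=0$.

Take an orthonormal system consisting of vectors $e_i$ and $e_{ij}$, $i<j$,
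and put $e_{ji}:=-e_{ij}$. Define
\begin{equation*}
v_i:=\sum_{j\ne i}\sqrt{w_{ij}}\,e_{ij},\qquad
g^{i,\pm}:=v_i\pm\sqrt{1-d_i}\,e_i.
\end{equation*}
Let $\D$ be the set of all $g^{i,\pm}$, and let $H$ be its closed span.
Since $\|v_i\|^2=d_i$ and $\ip{v_i}{v_j}=-w_{ij}$ for $i\ne j$, the vectors
$g^{i,\pm}$ have norm $1$, and
\begin{equation*}
\ip{g^{i,+}}{g^{i,-}}=-(1-2d_i),\qquad
\ip{g^{i,\sigma}}{g^{j,\sigma'}}=-w_{ij}\quad(i\ne j).
\end{equation*}
Thus $\ip{g^\la}{g^\nu}=-a_{\la\nu}$ for $\la\ne\nu$, and
$\sum_\nu a_{\la\nu}=1$ for every index $\la=(i,\pm)$. In particular,
$\mu_1(\D)=1$. We apply PGA to
\begin{equation*}
f:=\frac12\sum_{i\in J_0}(g^{i,+}+g^{i,-})\in\A_0(\D).
\end{equation*}

We keep the notation $c_\la(m)$, $r_\la(m)$, $q_m$, $T(t)$. Here the
coefficients start from this representation of $f$, and the step $m$
subtracts $r_{\la_m}(m)$ from the coefficient with index $\la_m$. The
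sequences $c(m)$ and $r(m)$ have finite supports, and relations
(\ref{push}) and (\ref{energy}) remain valid. By (\ref{push}), the norm
$\|r(m)\|_1$ does not increase with $m$.

Since $r_\la(m)=c_\la(m)-\sum_\nu a_{\la\nu}c_\nu(m)$, each step replaces
one coefficient by a convex combination of the others. Hence
$0\le c_\la(m)\le1/2$. Put
\begin{equation*}
x_i(m):=c_{i,+}(m)+c_{i,-}(m)\in[0,1],\qquad
y_i(m):=c_{i,+}(m)-c_{i,-}(m).
\end{equation*}
Then $f_m=\sum_i\big(x_i(m)v_i+\sqrt{1-d_i}\,y_i(m)e_i\big)$, and
\begin{equation}\label{rpm}
r_{i,\pm}(m)=(Lx(m))_i\pm(1-d_i)y_i(m).
\end{equation}
In particular, $|(Lx(m))_i|\le q_m$.

\begin{Lemm}\label{LmSlow}
For all $m\ge0$, $i\in\N$ and $k\ge1$
\begin{equation*}
|r_{i,\pm}(m)|\le2d_i,\qquad X_k(m)\le\frac{4\kp_{k-1}}{N_k^2}\,m,\qquad
\|f_m\|^2\ge\frac{\kp_{k-1}}{2}\big(X_0(m)-X_k(m)\big)^2.
\end{equation*}
\end{Lemm}

\begin{proof}
Since $0\le x_j(m)\le1$, we have $|(Lx(m))_i|\le d_i$. The number $y_i$ is
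initially $0$ and changes only when $g^{i,+}$ or $g^{i,-}$ is selected.
Right after such a step one of the two numbers (\ref{rpm}) vanishes. So
$(1-d_i)|y_i(m)|\le d_i$ for all $m$, and the first inequality follows.

Hence one step changes $X_k$ by at most $2d_i/N_k\le4\kp_{k-1}/N_k^2$,
where $i\in J_k$. As $X_k(0)=0$, we get the second inequality.

Finally, by the convexity of the square and the Cauchy--Schwarz inequality,
\begin{equation*}
\|f_m\|^2\ge\sum_{i<j}w_{ij}(x_i-x_j)^2\ge
\sum_{l<k}\kp_l(X_l-X_{l+1})^2\ge
\frac{(X_0-X_k)^2}{\sum_{l<k}\kp_l^{-1}},
\end{equation*}
where $x=x(m)$. The last denominator is at most $2/\kp_{k-1}$.
\end{proof}

\begin{Lemm}\label{LmStatic}
Let $x_i\ge0$ and $|(Lx)_i|\le t$ for all $i$, and let $x_i\ge\alpha\ge0$
for $i\in J_0$. Put $\tau:=(1/5+\delta)t$. Then for all $k\ge0$ and
$i\in J_k$
\begin{equation*}
X_k\ge\alpha-tP_k,\qquad x_i+\tau P_k\ge(1-\delta)\alpha.
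\end{equation*}
\end{Lemm}

\begin{proof}
Summing $(Lx)_i$ over $J_0\cup\cdots\cup J_l$ and using (\ref{Lap}), we get
$\kp_l(X_l-X_{l+1})\le tS_l$. This implies the first inequality. The second
one is obvious for $k=0$. For $k\ge1$ divide (\ref{Lap}) by $\kp_{k-1}$ and
use $X_{k+1}\ge0$, $N_k\le S_{k-1}/5$ and (\ref{Pk}):
\begin{equation*}
(1+\delta)x_i\ge X_{k-1}-\frac{tN_k}{\kp_{k-1}}\ge
\alpha-tP_{k-1}-\frac{t}{5}P_k\ge\alpha-\tau P_k.
\end{equation*}
Hence $x_i+\tau P_k\ge\alpha/(1+\delta)\ge(1-\delta)\alpha$.
\end{proof}

Put $t_n:=2^{-n}\delta^2$, $T_n:=T(t_n)$ and $\theta:=1-2\delta$.

\begin{Lemm}\label{LmHeight}
If $n\ge0$, $m\le T_n$ and $i\in J_0$, then $x_i(m)\ge\theta^n$.
\end{Lemm}

\begin{proof}
By (\ref{Lap}) and (\ref{rpm}) we have $q_0=\kp_0=t_0$. So $T_0=0$, and the
claim holds for $n=0$. Assume that it holds for $n$. Put $t:=t_n$,
$\tau:=(1/5+\delta)t$ and
\begin{equation*}
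u_i(m):=x_i(m)+\tau P_k,\quad i\in J_k,\qquad
\underline u(m):=\inf_iu_i(m).
\end{equation*}
Lemma~\ref{LmStatic} gives $\underline u(T_n)\ge(1-\delta)\theta^n$. By
(\ref{Lap}) and the definition of $P_k$,
\begin{equation}\label{Lu}
(Lu(m))_i=(Lx(m))_i-\tau\quad\text{for all }i.
\end{equation}

Consider a step $m$ with $T_n\le m<T_{n+1}$, so that $q_m>t/2$. Let
$\la_m=(i,\sigma)$. This step subtracts $r_{\la_m}(m)=\pm q_m$ from $u_i$
and leaves the other $u_j$ unchanged. Put $\rho:=r_{i,-\sigma}(m+1)$. Since
$r_{i,\sigma}(m+1)=0$, relation (\ref{rpm}) gives $\rho=2(Lx(m+1))_i$.
There are three cases.

1) $r_{\la_m}(m)=-q_m$. Then $u_i$ increases, and
$\underline u(m+1)\ge\underline u(m)$.

2) $r_{\la_m}(m)=q_m$ and $\rho\ge2\tau$. Then $(Lu(m+1))_i\ge0$ by
(\ref{Lu}). So $u_i(m+1)$ is not less than a weighted mean of the other
values $u_j(m)$. Again $\underline u(m+1)\ge\underline u(m)$.

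3) $r_{\la_m}(m)=q_m$ and $\rho<2\tau$. Here
$\underline u(m+1)\ge\underline u(m)-q_m$, and we show that $\|r\|_1$ drops
by a comparable amount. Put $Q:=(1-2d_i)q_m$. Then
$r_{i,-\sigma}(m)=\rho-Q$. The entries $r_{j,\pm}$ with $j\ne i$ change in
total by $2d_iq_m$. Therefore
\begin{multline*}
\|r(m+1)\|_1-\|r(m)\|_1\le-q_m+2d_iq_m+|\rho|-|\rho-Q|\le\\
\le-2Q+|\rho|+\rho\le-2Q+4\tau\le-q_m/3,
\end{multline*}
because $2Q>1.99\,q_m$ and $4\tau=0.804\,t<1.61\,q_m$.

Since $\|r(m)\|_1$ never increases, the sum of $q_m$ over the steps of the
third kind is at most $3\|r(T_n)\|_1$. By Lemma~\ref{LmSlow} and
(\ref{sizes}),
\begin{multline*}
\|r(T_n)\|_1\le2\sum_i\min\{t,2d_i\}\le
2\sqrt{2t}\,\sum_{k\ge0}\sqrt{N_k(\kp_{k-1}+\kp_k)}\le\\
\le2\sqrt{2t}\,\delta\Big(\sqrt5+\sqrt{12}\sum_{k\ge1}(b\delta)^{(k-1)/2}\Big)
\le17\,\delta^2\,2^{-n/2}.
\end{multline*}
Thus $3\|r(T_n)\|_1\le\delta\theta^n$, and for $T_n\le m\le T_{n+1}$
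\begin{equation*}
\underline u(m)\ge(1-\delta)\theta^n-\delta\theta^n=\theta^{n+1}.
\end{equation*}
As $u_i=x_i$ on $J_0$, the claim holds for $n+1$.
\end{proof}

\paragraph{Proof of Theorem~\ref{ThLow}.}
We use $\D$ and $f$ constructed above. Below $C_1,C_2,\ldots$ are positive
absolute constants.

First we bound $T_n$ from below. Since $\theta^n/t_n\to\infty$, there is
$n_0$ such that $t_nP_1\le\theta^n/2$ for $n\ge n_0$. For such $n$ let
$k\ge1$ be the largest integer with $t_nP_k\le\theta^n/2$.
Lemmas~\ref{LmHeight} and~\ref{LmStatic} give $X_k(T_n)\ge\theta^n/2$. By
Lemma~\ref{LmSlow}, (\ref{sizes}), (\ref{Pk}) and the maximality of $k$,
\begin{equation}\label{Tn}
T_n\ge\frac{\theta^nN_k^2}{8\kp_{k-1}}\ge C_1\theta^nP_{k+1}\ge
\frac{C_1\theta^{2n}}{2t_n}=C_2(2\theta^2)^n,\quad n\ge n_0.
\end{equation}

Let $m\ge1$, and let $n$ be the least integer with $m\le T_n$. Either
$n\le n_0$, or $m>T_{n-1}\ge C_2(2\theta^2)^{n-1}$ by (\ref{Tn}). We have
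$\ln(1/\theta)/\ln(2\theta^2)<0.003$. So in both cases
Lemma~\ref{LmHeight} yields
\begin{equation*}
X_0(m)\ge\theta^n\ge C_3\,m^{-0.003}=:\alpha.
\end{equation*}
On the other hand, $b^2/\delta=1440$. By Lemma~\ref{LmSlow} and
(\ref{sizes}),
\begin{equation*}
X_k(m)\le C_4\,1440^{-k}m,\quad k\ge1.
\end{equation*}
Take the least $k\ge1$ for which the right-hand side is at most $\alpha/2$.
Then $1440^k\le C_5m^{1.003}$. Since $1000<1440^{0.95}$, we get
\begin{equation*}
\kp_{k-1}=\delta^{k+1}\ge\delta\cdot1440^{-0.95k}\ge C_6\,m^{-0.953}.
\end{equation*}
The last inequality of Lemma~\ref{LmSlow} now gives
\begin{equation*}
\|f_m\|^2\ge\frac{\kp_{k-1}\alpha^2}{8}\ge C_7\,m^{-0.959}\ge
C_7\,m^{-1+2/50}.
\end{equation*}
Theorem~\ref{ThLow} is proved. $\square$

\begin{thebibliography}{99}

\bibitem{ACL} R.~Andersen, F.~Chung, K.~Lang, Local graph partitioning
using PageRank vectors, Proc. 47th IEEE Symposium on Foundations of
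Computer Science (2006), 475--486.

\bibitem{BCDD} A.R.~Barron, A.~Cohen, W.~Dahmen, R.A.~DeVore,
Approximation and learning by greedy algorithms, Ann. Statist. 36 (2008),
64--94.

\bibitem{DT} R.A.~DeVore, V.N.~Temlyakov, Some remarks on greedy
algorithms, Adv. Comput. Math. 5 (1996), 173--187.

\bibitem{FS} A.~Frommer, D.B.~Szyld, On the convergence of randomized and
greedy relaxation schemes for solving nonsingular linear systems of
equations, arXiv:2209.03757.

\bibitem{GV} R.~Gribonval, P.~Vandergheynst, On the exponential convergence
of matching pursuits in quasi-incoherent dictionaries, IEEE Trans. Inform.
Theory 52 (2006), 255--261.

\bibitem{KS} J.M.~Klusowski, J.W.~Siegel, Sharp convergence rates for
matching pursuit, IEEE Trans. Inform. Theory 71 (2025), no.~7;
arXiv:2307.07679.

\bibitem{L2} E.D.~Livshitz, Lower bounds for the rate of convergence of
greedy algorithms, Izv. Math. 73 (2009), 1197--1215.

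\bibitem{L} E.D.~Livshitz, On greedy algorithms for dictionaries with
bounded cumulative coherence, Math. Notes 87 (2010), 774--778;
arXiv:0911.1500.

\bibitem{LT} E.D.~Livshitz, V.N.~Temlyakov, Two lower estimates in greedy
approximation, Constr. Approx. 19 (2003), 509--523.

\bibitem{S} A.V.~Sil'nichenko, Rate of convergence of greedy algorithms,
Math. Notes 76 (2004), 582--586.

\bibitem{Tr} J.A.~Tropp, Greed is good: algorithmic results for sparse
approximation, IEEE Trans. Inform. Theory 50 (2004), 2231--2242.

\end{thebibliography}

\end{document}
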